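\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\cW}{\mathcal W}\newcommand{\cP}{\mathcal P}\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\bbD}{\mathbb D}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\dif}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}\newcommand{\heps}{\widehat\varepsilon}
\newcommand{\Hel}{\mathrm{Hel}}\newcommand{\KL}{\mathrm{KL}}\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{Theorem}{Theorem}\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}\newtheorem{Claim}{Claim}
\allowdisplaybreaks

\begin{document}
\title{Sample Complexity of Estimating Gumbel--Max Watermark Proportions\\ When the Model Is Known and the Prompt Is Not}
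\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating to accuracy $\tau$ the fraction of a document that carries a Gumbel--max watermark is very expensive when the next-token distributions are arbitrary. If no token has probability above $1-\Delta$, Chai and Wang showed that it takes $\tau^{-\Theta(1/\sqrt\Delta)}$ pivotal statistics, or a number of full observations that is exponential in the vocabulary size. However, the party that holds the watermark key usually holds the model too, and lacks only the prompt. We determine the cost of that missing information. Suppose that the prompt is one of $e^H$ candidates, and that a human adaptively decides which tokens to write and what they are. The minimax error on $N$ tokens is then $(N\wedge (H/\Delta))^{1/2-\kappa}/\sqrt N$ up to universal constants, where $\kappa=(2/\pi)\arctan\sqrt\Delta$. Thus $O(H^{1-2\kappa}/(\Delta\tau^2))$ tokens suffice for every vocabulary, a cost that is sublinear in the length of the prompt. The estimator reads the text and the pivotal statistics. In the worst case the rest of the pseudorandomness gains at most a polylogarithmic factor, while without the text, knowing the model gains at most a constant factor. In the usual token-level mixture model we also remove the uniform gap $\Delta$, and obtain the sharp rate under a condition on the document as a whole.
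\end{abstract}
\tableofcontents

\section{Introduction}
A watermark lets the provider of a large language model (LLM) recognize the model's output. Since documents are often written jointly by a person and a model, one also wants to know how much of a document the model wrote. Li et al.~\cite{LWH25} formulated this as the problem of estimating a watermark proportion. Chai and Wang~\cite{CW26} studied its sample complexity for the Gumbel--max mechanism of~\cite{AK23}.

Let $\cW$ be a finite alphabet. At position $t$ the LLM has a next-token prediction (NTP) distribution $P_t=(p_{t,w})_{w\in\cW}$, and the key supplies a fresh vector $U_t\sim\mathrm{Unif}(0,1)^{\otimes|\cW|}$. A watermarked token is
\begin{equation}\label{eq:gumbel}
w_t=\argmax_{w:\,p_{t,w}>0}\frac{\log U_{t,w}}{p_{t,w}},
\end{equation}
whereas a human token is independent of $U_t$. The \emph{pivotal statistic} is $Y_t=U_{t,w_t}$. Put
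\[
\Delta_P=1-\max_wp_w,\qquad \cP_\Delta=\{P:\Delta_P\ge\Delta\},\qquad \kappa=\kappa_\Delta=\frac2\pi\arctan\sqrt\Delta .
\]
The analysis in~\cite{CW26} allows an arbitrary sequence $P_t\in\cP_\Delta$. Its pivot-based estimator reaches accuracy $\tau$ with about $\tau^{-1/\kappa}$ tokens, which is roughly $\tau^{-16}$ at $\Delta=0.01$, and the order of this exponent is shown to be optimal. With the whole vectors $U_t$, the sample complexity for a fixed alphabet is of order $\tau^{-2}\Delta^{-(|\cW|-1)}$. Neither bound is usable at low entropy with a realistic vocabulary.

The provider is not this ignorant of $P_t$. It has the weights and can read the document. It cannot compute $P_t$ because it does not know the user's prompt, which is one of the reasons given in~\cite{LWH25} for treating $P_t$ as unknown. But a prompt contains a bounded amount of information, while an arbitrary NTP sequence hides new information at every position.

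We therefore define a \emph{model} to be a finite set $\Theta$ of prompts together with known maps $w_{1:t-1}\mapsto P_t^\theta$, for $\theta\in\Theta$ and $t\le N$. The true NTP distribution is $P_t=P_t^{\theta^*}$ for an unknown $\theta^*\in\Theta$. We assume
\[
\log|\Theta|\le H .
\]
For instance, $\Theta$ may consist of all prompts of a given length, or of all prompts with probability at least $e^{-H}$ under some reference distribution. The maps are otherwise arbitrary. The model is \emph{$\Delta$-regular} if they take values in $\cP_\Delta$. We consider two ways of producing a document.
\begin{enumerate}
\item \textbf{Arbitrary co-writer.} Before $U_t$ is drawn, a human chooses $\xi_t\in\{0,1\}$. If $\xi_t=1$, the LLM continues the document by~\eqref{eq:gumbel}. If $\xi_t=0$, the human types any token. These choices may be random and may depend on the prompt and on the entire past. The estimand is the realized proportion $\eps=N^{-1}\sum_t\xi_t$.
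\item \textbf{Mixture model.} As in~\cite{CW26}, the $\xi_t$ are independent $\mathrm{Bern}(\eps)$ variables, and human tokens are sampled from $P_t$. The estimand is the parameter $\eps$.
\end{enumerate}
The verifier may have the \emph{full observation} $(U_t,w_t)_{t\le N}$, the \emph{text and pivots} $(w_t,Y_t)_{t\le N}$, or the \emph{pivots alone}.

\subsection{Main Results}
Throughout, $H\ge1$ and $0<\Delta\le1/4$. Our question is the following.

\emph{How many tokens does a verifier need to estimate the watermark proportion, if all that it lacks is $H$ nats of prompt?}

\paragraph{A hidden prompt costs a factor $H^{1-2\kappa}$.}
For an arbitrary co-writer, define
\[
R_{\rm text}=\sup_{\rm model}\ \inf_{\heps}\ \sup_{\theta^*,\ \text{co-writer}}\E|\heps-\eps| .
\]
The first supremum is over all alphabets and all $\Delta$-regular models with $\log|\Theta|\le H$, and $\heps$ uses the text and pivots. Define $R_{\rm full}$ and $R_{\rm piv}$ in the same way. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, with universal constants,
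\begin{equation}\label{eq:main}
R_{\rm text}\asymp\frac{J^{1/2-\kappa}}{\sqrt N},\qquad J:=\min\Big\{N,\frac H\Delta\Big\}.
\end{equation}
Hence accuracy $\tau$ is attained with
\[
N\asymp\frac{H^{1-2\kappa}}{\Delta\tau^2}
\]
tokens, and this many are necessary unless $N\ge(c/\tau)^{1/\kappa}$, the black-box sample size. The dependence on $\tau$ is parametric, the dependence on $1/\Delta$ is linear, and the vocabulary does not appear. A union bound over prompts would suggest a factor $H$. The true factor is smaller; it is about $H^{0.41}$ at $\Delta=1/4$.

\paragraph{The text matters more than the unused pseudorandom numbers.}
Theorem~\ref{thm:lower} and Claim~\ref{clm:notext} give
\[
\frac{R_{\rm text}}{\log^7(eJ)}\lesssim R_{\rm full}\le R_{\rm text},\qquad R_{\rm piv}\asymp N^{-\kappa}.
\]
The first lower bound needs only an alphabet of polylogarithmic size. The second holds even if the prompt is known. Reduction to pivots can therefore be very costly on large vocabularies, and keeping the tokens repairs nearly all of the worst-case loss.

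\paragraph{In the mixture model, no uniform gap is needed.}
For fixed $\Delta$, Theorems~\ref{thm:mixupper} and~\ref{thm:mixlower} show that the minimax error from text and pivots in the mixture model has order
\[
\frac1{\sqrt N}\Big(1+\frac{H\wedge N}{\sqrt N}\Big)^{1-2\kappa}.
\]
The rate is thus parametric exactly when $H=O(\sqrt N)$. Real NTP distributions are often nearly deterministic, so we also replace $\Delta$-regularity by the single condition $\sum_t\Delta_{P_t}\ge V$. Under this condition $\eps$ is not identifiable in the black-box setting. With a hidden prompt, the minimax error is
\[
\asymp\ 1\wedge\Big(\frac1{\sqrt V}+\frac HV\Big)\qquad(1\le V\le N/4)
\]
with universal constants, both for text and pivots and for the full observation.

\subsection{Related Work}
\paragraph{Watermark proportions.}
The pivotal framework is developed in~\cite{LRW25}. The estimators of~\cite{LWH25} reach a parametric rate given auxiliary watermarked samples whose average pivot distribution matches that of the document. No such samples are available here. The closest work is~\cite{CW26}. We use its Laguerre filters and its extremal function on a slit disk, and the exponent $\kappa$ first appears in its upper bound. Its black-box problem is the large-$H$ endpoint of ours. At that endpoint our lower bound shows, incidentally, that its pivotal upper bound has the exact order. More recent work gives simultaneous lower confidence bounds on proportions~\cite{HZSX26}, bounds on the prevalence of edited watermarked documents~\cite{Ye26}, and procedures that locate watermarked positions~\cite{BCL26}. We know of no earlier minimax rate for the proportion in terms of the size of a hidden prompt.

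\paragraph{Verifiers that use the model.}
For detection, \cite{LLZ25} uses known or estimated NTP distributions, \cite{Ma26} averages the pivot likelihood over a prior on NTP shapes, and \cite{Lat26} establishes limits for detectors that cannot use the model. It is noted in~\cite{BW25} that the correct likelihood of a response averages over prompts. A likelihood is not available against an arbitrary co-writer, because human tokens follow no known law and may favor a wrong prompt. Lemma~\ref{lem:loss} provides a substitute.

\paragraph{Tools from other areas.}
We use exponential weights~\cite{CL06} and the log-loss bound for Bayesian mixtures~\cite{YB99}. The double zeros in our filter play the role of Neyman orthogonality~\cite{CCD18}. Our least favorable priors come from convex duality and complex analysis, in the tradition of~\cite{DL91,PSW17,PW19}. We compress them into $e^H$ prompts by soft covering~\cite{Wyn75,HV93}.

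\subsection{Paper Organization}
Sections~\ref{sec:cowriter} and~\ref{sec:mixture} construct the estimators for the two kinds of document. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:discussion} treats verifiers that lack the text or cannot search over prompts, and lists what remains open. The appendices contain the remaining proofs.

\subsection{Notation}
The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ are positive and universal. We write $e_v$ for the one-hot distribution at token $v$, $\delta_x$ for a point mass, and $\bbD$ for the open unit disk. The Hardy space $\mathcal H^2$ has norm $\|\sum a_jz^j\|_{\mathcal H^2}^2=\sum|a_j|^2$. With $\Hel^2(P,Q)=\sum_w(\sqrt{p_w}-\sqrt{q_w})^2$ and $0/0=0$, we have the standard inequalities
\begin{equation}\label{eq:hel}
\frac12\sum_w\frac{(p_w-q_w)^2}{p_w+q_w}\le\Hel^2(P,Q)\le\KL(P\|Q).
\end{equation}
The $\sigma$-field $\cF_{t-1}$ contains $(U_s,w_s)_{s<t}$ and the human's choices up to and including position $t$. The vector $U_t$ is independent of it.

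\section{Estimation against an Arbitrary Co-Writer}\label{sec:cowriter}
\begin{Theorem}\label{thm:upper}
For every $\Delta$-regular model with $\log|\Theta|\le H$, there is an estimator based on the text and pivots such that, for every prompt and every co-writer,
\[
\E|\heps-\eps|\le C\,J^{1/2-\kappa}/\sqrt N .
\]
\end{Theorem}

Put $X_t=-\log Y_t$. The variables $-\log(U_w)/p_w$ are independent exponentials with rates $p_w$. So a token watermarked under $P$ has law $P$, and given the token $w$, the variable $X$ is exponential with mean $p_w$~\cite{FCT23}. Writing $\E_P$ for expectation under this joint law,
\begin{equation}\label{eq:law}
\E_P\,g(w,X)=\sum_{w:\,p_w>0}\int_0^\infty g(w,x)e^{-x/p_w}\dif x .
\end{equation}
A human token $v$ is the special case $P=e_v$.

The estimator has two stages. The first learns the NTP distributions from the watermark. For this we need a loss that favors the correct prediction on watermarked tokens, and has the same mean for every prediction on every human token. The co-writer then cannot bias the comparison between prompts. For a prediction $Q$ with $\Delta_Q>0$ and largest entry $q_*$, define
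\[
d(P,Q)=\sum_wp_w\Big[1\wedge\Big(\frac{p_w-q_w}{1-q_w}\Big)^2\Big]\Big[1\wedge\Big(\frac{p_w-q_*}{\Delta_Q}\Big)^2\Big].
\]

\begin{Lemma}\label{lem:loss}
For every $Q$ with $\Delta_Q>0$ there is an explicit function $\ell_Q(w,x)$ whose mean $D_Q(P)=\E_P\ell_Q(w,X)$ has the following properties, for all tokens $v$ and all distributions $P$:
\begin{enumerate}[label=(\alph*)]
\item $D_Q(e_v)=1$;
\item $d(P,Q)\lesssim D_Q(P)\lesssim\Hel^2(P,Q)/\Delta_Q$, and in particular $D_Q(P)\ge0=D_Q(Q)$;
\item $|\ell_Q|\lesssim1/\Delta_Q$ and $\E_P\ell_Q^2\lesssim(1+D_Q(P))/\Delta_Q$.
\end{enumerate}
\end{Lemma}
The proof is in Appendix~\ref{app:loss}. We run exponential weights on this loss.

\begin{Lemma}\label{lem:learn}
In the setting of Theorem~\ref{thm:upper}, suppose $H\le N\Delta$. Let $\eta=c\sqrt{H\Delta/N}$ with $c$ sufficiently small, and let $\pi_t(\theta)\propto\exp\{-\eta\sum_{s<t}\ell_{P_s^\theta}(w_s,X_s)\}$. Then
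\[
\E\sum_{t=1}^N\xi_t\sum_\theta\pi_t(\theta)D_{P_t^\theta}(P_t)\lesssim\sqrt{NH/\Delta}.
\]
\end{Lemma}
The proof is in Appendix~\ref{app:learn}. One minus the average weighted loss already estimates $\eps$ within $O(\sqrt{H/(N\Delta)})$. Its bias bound exceeds its noise by a factor $\sqrt H$, and the second stage trades one against the other. We multiply the extremal function of~\cite{CW26} by factors with double zeros at the predicted probabilities. The Laguerre filter of the product has a bias that is a small multiple of the first-stage bias.

\begin{Proposition}\label{prop:debias}
Suppose that all $P_t$ lie in $\cP_\Delta$. Suppose also that the verifier computes from $(w_s,Y_s)_{s<t}$ a finitely supported probability measure $\Pi_t$ on $\cP_\Delta$, and that
\[
\E\sum_{t=1}^N\xi_t\int D_Q(P_t)\dif\Pi_t(Q)\le M
\]
for a known $M$. Then an estimator based on the text and pivots satisfies
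\[
\E\Big|\heps-\frac1N\sum_t\xi_t\Big|\lesssim\frac1{\sqrt{N\Delta}}+\frac1{\sqrt N}\Big(\frac M{\sqrt N}\Big)^{1-2\kappa}.
\]
Without any $\Pi_t$, error $4N^{-\kappa}$ is attainable from the pivots alone.
\end{Proposition}
The proof is in Appendix~\ref{app:debias}. The last assertion is the upper bound of~\cite{CW26}, stated for a co-writer.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $H>N\Delta$, then $J=N$ and we use the bound $4N^{-\kappa}$. Otherwise let $\Pi_t$ be the law of $P_t^\theta$ under $\theta\sim\pi_t$. Lemma~\ref{lem:learn} permits $M=C\sqrt{NJ}$, so the error is $O((\Delta^{-1/2}+J^{1/2-\kappa})/\sqrt N)$. Note that
\begin{equation}\label{eq:kappa}
\kappa\le2\sqrt\Delta/\pi,\qquad\Delta^{-\kappa}\le2,\qquad2\kappa\le0.6 .
\end{equation}
Since $J\ge1/\Delta$, we have $\Delta^{-1/2}\le2J^{1/2-\kappa}$, and the theorem follows.
\end{proof}

\section{Estimation in the Mixture Model}\label{sec:mixture}
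When human tokens follow $P_t$, every token is informative about the prompt, and learning is faster.

\begin{Theorem}\label{thm:mixupper}
Consider the mixture model with $\log|\Theta|\le H$. There are estimators based on the text and pivots with the following guarantees, uniformly over $\theta^*$ and $\eps\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If the model is $\Delta$-regular, then $\E|\heps-\eps|\lesssim(N\Delta)^{-1/2}+N^{-1/2}(J/\sqrt N)^{1-2\kappa}$.
\item If instead $\sum_{t\le N}\Delta_{P_t}\ge V$ almost surely for a known $V\ge1$, then $\E|\heps-\eps|\lesssim V^{-1/2}+H/V$.
\end{enumerate}
\end{Theorem}

The text has law $\prod_tp_{t,w_t}$, whatever the value of $\eps$. Let $Q_t$ be the Bayesian prediction of $w_t$ from $w_{1:t-1}$ under the uniform prior on $\Theta$. Then $\prod_tq_{t,w_t}\ge e^{-H}\prod_tp_{t,w_t}$, and hence
\begin{equation}\label{eq:bayes}
\E\sum_t\Hel^2(P_t,Q_t)\le\E\sum_t\KL(P_t\|Q_t)\le H .
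\end{equation}
In case (i), $Q_t\in\cP_\Delta$ by convexity. By Lemma~\ref{lem:loss}(b), Proposition~\ref{prop:debias} applies with $\Pi_t=\delta_{Q_t}$ and $M=CH/\Delta$. When $H>N\Delta$ we use its last assertion instead. Since $\E|N^{-1}\sum_t\xi_t-\eps|\le N^{-1/2}$, this proves (i).

For (ii) we weight each position by its predicted gap. Let $t^*$ be the first $t$ with $\sum_{s\le t}\Delta_{Q_s}\ge V/4$, or $N$ if there is none. We take the projection onto $[0,1]$ of
\begin{equation}\label{eq:gapfree}
\frac{\sum_{t\le t^*}\Delta_{Q_t}\{1-\ell_{Q_t}(w_t,X_t)\}}{\sum_{t\le t^*}\Delta_{Q_t}},
\end{equation}
where terms with $\Delta_{Q_t}=0$ are omitted. Appendix~\ref{app:gapfree} analyzes this estimator.

Only~\eqref{eq:bayes} is used about $Q_t$, together with $Q_t\in\cP_\Delta$ in case (i). Any predictor whose expected cumulative excess log-loss is at most $H$ may therefore replace the mixture over prompts. Given such a predictor, one pass through the document suffices.

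\section{Information-Theoretic Lower Bounds}\label{sec:lower}
Both lower bounds rest on two facts. A signed mixture of regular NTP distributions can imitate a human token. Moreover, a random NTP sequence can be replaced by a list of $e^H$ sequences, provided that the document reveals little about it.

Let $\cW=\{0,\dots,K-1\}$. Let $\nu$ be the product of counting measure on $\cW$ with the law $e^{-x}\dif x$ of $X$ (for text and pivots), or with the law of $U$ (for the full observation). Unmarked norms and inner products are those of $L^2(\nu)$. Let $s_P$ be the $\nu$-density of one observation watermarked under $P$, and put $s_\Sigma=\int s_P\dif\Sigma(P)$. In both regimes $0\le s_P\le1$ and $s_{e_0}=\mathbf 1\{w=0\}$. Consequently
\begin{equation}\label{eq:near}
\|s_P\|\le1,\qquad\|s_P-s_{e_0}\|^2\le\int|s_P-s_{e_0}|\dif\nu=2(1-p_0).
\end{equation}

\begin{Proposition}\label{prop:imitate}
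Let $A$ exceed a universal constant $A_0$. Take $K=3$ and $a=C$ for text and pivots, and take $K=\lceil450\log^6A\rceil+1$ and $a=C\log A$ for the full observation. There is a finitely supported signed measure $\Sigma$ on $\cP_\Delta$, with total mass $m=\Sigma(\cP_\Delta)$, such that
\[
|\Sigma|(\cP_\Delta)\le1,\qquad\int(1-p_0)\dif|\Sigma|\le K\Delta,\qquad m\ge\frac{A^{-2\kappa}}a,\qquad\|s_\Sigma-ms_{e_0}\|\le\frac{2\sqrt K}A .
\]
\end{Proposition}
The proof is in Appendix~\ref{app:imitate}. The second inequality keeps $\Sigma$ close to one vertex of the simplex. It is responsible for the factor $1/\Delta$ in $J$.

\begin{Lemma}[Soft covering]\label{lem:cover}
For $i=0,1$, let $\Lambda_i$ be a finitely supported prior on NTP distributions, and let $q_{i,P}$ be probability densities. Put $q_i=\int q_{i,P}\dif\Lambda_i$ and $I_i=\int\chi^2(q_{i,P}\|q_i)\dif\Lambda_i$. Suppose that, with $c_0=1/200$,
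\[
N\chi^2(q_1\|q_0)\le c_0,\qquad NI_i\le c_0H\quad(i=0,1).
\]
Draw a list of $n_0=\lfloor e^H/2\rfloor$ independent sequences from $\Lambda_i^{\otimes N}$, and let $\overline q_i$ be the average of $\bigotimes_tq_{i,P_t}$ over that list. Then $\E\,\TV(\overline q_0,\overline q_1)\le1/4$.
\end{Lemma}
\begin{proof}
The density $\overline q_i$ is an average of $n_0\ge e^H/4$ independent random densities with mean $q_i^{\otimes N}$. Thus
\[
\E\chi^2(\overline q_i\|q_i^{\otimes N})=\frac{(1+I_i)^N-1}{n_0}\le\frac{e^{c_0H}-1}{n_0}\le\frac{c_0e^H}{n_0}\le4c_0 .
\]
Also $\chi^2(q_1^{\otimes N}\|q_0^{\otimes N})\le e^{c_0}-1\le4c_0$. By $\TV\le\frac12\sqrt{\chi^2}$ and the triangle inequality, the expected distance is at most $3\sqrt{c_0}<1/4$.
\end{proof}
The two lists together form a model with at most $e^H$ prompts. Each prompt prescribes a fixed NTP sequence.

\subsection{Lower Bound against an Arbitrary Co-Writer}\label{sec:lowerco}
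\begin{Theorem}\label{thm:lower}
For all $N\ge1$, $H\ge1$ and $\Delta\le1/4$,
\[
R_{\rm text}\gtrsim\frac{J^{1/2-\kappa}}{\sqrt N},\qquad R_{\rm full}\gtrsim\frac{J^{1/2-\kappa}}{\sqrt N\log^7(eJ)} .
\]
Three tokens suffice for the first bound, and $O(\log^6(eJ))$ tokens for the second.
\end{Theorem}
\begin{proof}
\emph{A parametric bound.} Take one prompt with $P_t=(1/2,1/2)$, and let human tokens have the same law. Compare $\xi_t\equiv0$ (law $\Prob_0$) with independent $\xi_t\sim\mathrm{Bern}(N^{-1/2})$ (law $\Prob_1$). The likelihood ratio of one full observation is $1\pm N^{-1/2}$, so that of the document has second moment at most $e$. By the Paley--Zygmund inequality, $\Prob_1(\eps>N^{-1/2}/2)\ge1/8$.

Let $E=\{\heps\ge N^{-1/2}/4\}$. If $\Prob_1(E)\le1/16$, the error is at least $N^{-1/2}/4$ with $\Prob_1$-probability at least $1/16$. Otherwise Cauchy--Schwarz gives $\Prob_0(E)\ge1/(256e)$. In both cases the risk is $\gtrsim N^{-1/2}$. We may therefore assume that $J$ exceeds a large universal constant $J_0$.

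\emph{Two co-writers.} Apply Proposition~\ref{prop:imitate} with $A=\sqrt J$. For a small constant $c$, put
\[
\mu=\frac cK\sqrt{\frac JN},\qquad\Sigma_0=|\Sigma|,\qquad\Sigma_1=|\Sigma|+\Sigma,\qquad\eps_i=\mu\Sigma_i(\cP_\Delta),\qquad\Lambda_i=\frac{\mu\Sigma_i}{\eps_i}.
\]
Then $\eps_1-\eps_0=\mu m$ and $\eps_1\le2\mu\le1/2$. Co-writer $i$ acts independently at each position. It calls the LLM with probability $\eps_i$, types a uniform token with probability $1-\eps_1$, and types the token $0$ with probability $\eps_1-\eps_i$. One observation has density
\[
q_{i,P}=\frac{1-\eps_1}K+(\eps_1-\eps_i)s_{e_0}+\eps_is_P\ \ge\ \frac1{2K}.
\]
Since $q_1-q_0=\mu(s_\Sigma-ms_{e_0})$, we have
\begin{equation}\label{eq:chi}
N\chi^2(q_1\|q_0)\le8K^2N\mu^2/J=8c^2 .
\end{equation}
The variance of $s_P$ under $\Lambda_i$ is at most its mean squared distance from $s_{e_0}$. So~\eqref{eq:near} gives
\[
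NI_i\le4KN\eps_i\mu\int(1-p_0)\dif\Sigma_i\le16K^2N\mu^2\Delta=16c^2J\Delta\le16c^2H .
\]
By Lemma~\ref{lem:cover} there is a model with $\TV(\overline q_0,\overline q_1)\le1/4$. Here $\overline q_i$ is the law of the data when co-writer $i$ uses a uniformly chosen prompt from list $i$.

\emph{Reduction to testing.} Under hypothesis $i$, the realized proportion has mean $\eps_i$ and variance at most $2\mu/N$. We have $N\mu\ge cJ/K$ and $m^2\ge J^{-0.6}/a^2$. Hence, if $J_0$ is large enough,
\begin{equation}\label{eq:conc}
\Prob_i\big(|\eps-\eps_i|>\mu m/4\big)\le\frac{32}{N\mu m^2}\le\frac{32Ka^2}{cJ^{0.4}}\le\frac18 .
\end{equation}
The test that compares $\heps$ with $(\eps_0+\eps_1)/2$ has error probabilities summing to at least $3/4$. Therefore $|\heps-\eps|\ge\mu m/4$ with probability at least $1/4$ under one of the hypotheses. Finally, $\mu m\ge cJ^{1/2-\kappa}/(Ka\sqrt N)$.
\end{proof}

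\subsection{Lower Bound in the Mixture Model}
\begin{Theorem}\label{thm:mixlower}
Consider the mixture model.
\begin{enumerate}[label=(\roman*)]
\item There is a $\Delta$-regular model with $\log|\Theta|\le H$ for which every estimator based on the text and pivots has
\[
\sup_{\theta^*,\eps}\E|\heps-\eps|\gtrsim\frac1{\sqrt N}\Big(1+\frac{H\wedge N}{\sqrt N}\Big)^{1-2\kappa}.
\]
For the full observation, the same statement holds with the right side divided by $\log^7(eH)$.
\item If $1\le V\le N/4$, there is a model with $\log|\Theta|\le H$ and $\sum_t\Delta_{P_t^\theta}\ge V$ for all $\theta$, for which every estimator based on the full observation has worst-case risk $\gtrsim1\wedge(V^{-1/2}+H/V)$.
\end{enumerate}
\end{Theorem}
Here human tokens also reveal the prompt. The construction therefore uses a fixed NTP distribution at most positions, and places a symmetrized copy of $\Sigma$ on a fraction of order $(H\wedge N)/(KN)$ of them. The details are in Appendix~\ref{app:mixlower}.

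\section{Discussion}\label{sec:discussion}
\paragraph{Pivots without the text.}
A co-writer can steer the model through the context. A verifier that does not see the context is then back in the black-box setting.
\begin{Claim}\label{clm:notext}
$R_{\rm piv}\asymp N^{-\kappa}$, and the lower bound holds for a model with a single prompt.
\end{Claim}

\paragraph{The cost of searching over prompts.}
The estimator in Theorem~\ref{thm:upper} evaluates every candidate prompt. For unstructured models this cannot be avoided.
\begin{Claim}\label{clm:search}
Suppose that a verifier sees the text and pivots, and accesses the model through at most $e^H/64$ adaptive queries, each revealing all the maps $P_t^\theta$ for one $\theta$. Its worst-case risk over $\Delta$-regular models with $\log|\Theta|\le H$, prompts and co-writers is $\gtrsim N^{-\kappa}$.
\end{Claim}
Both claims are proved in Appendix~\ref{app:claims}. An efficient version of Theorem~\ref{thm:upper} must use structure in the model, such as the sequential predictor assumed at the end of Section~\ref{sec:mixture}.

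\paragraph{Limitations.}
We have not determined the polylogarithmic factor in $R_{\rm full}$. The bounds in Theorems~\ref{thm:mixupper}(i) and~\ref{thm:mixlower}(i) match only up to a factor polynomial in $1/\Delta$. The estimators for regular models are tuned with $H$ and $\Delta$. Finally, we assume that the LLM's context consists of the prompt and the visible document. If a draft is edited after it was generated, the deleted material must be counted as part of the hidden prompt.

\appendix
\section{Remaining Proofs of Upper Bounds}
\subsection{Proof of Lemma~\ref{lem:loss}}\label{app:loss}
For $b>0$ put
\[
u_b(p)=\frac p{p+b},\qquad r_b(p)=2u_b(p)-1=\frac{p-b}{p+b},
\]
and put $r_0\equiv1$. Consider the transform $\sigma\mapsto\int e^{-x/p}\dif\sigma(x)$. It sends the exponential law with mean $b$ to $u_b$. So $r_b$ is the transform of a signed measure of total variation at most $3$. Convolutions are sent to products. Hence every product $g=u_br_{b_1}\cdots r_{b_n}$ is the transform of a density $g^\sharp$ with
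\begin{equation}\label{eq:sharp}
|g^\sharp|\le3^n/b,\qquad\int_0^\infty|g^\sharp(x)|e^{-x/p}\dif x\le3^nu_b(p).
\end{equation}
By~\eqref{eq:law}, the statistic $\mathbf 1\{w=v\}g^\sharp(X)$ has mean $g(p_v)$ under $\E_P$, also when $p_v=0$. We will write $D_Q$ as a constant plus a linear combination of such terms, and this defines $\ell_Q$. Abbreviate $\varrho_w=r_{q_w}(p_w)$.

\paragraph{Case I: $\Delta_Q>1/4$.} Take
\[
D_Q(P)=\sum_w2u_1(p_w)\frac{\varrho_w^2}{r_{q_w}(1)^2}.
\]
Property (a) is immediate. Since $r_{q_w}(1)\ge1/7$, \eqref{eq:sharp} shows that $\ell_Q$ is bounded by a constant, which gives (c). We have $p\le2u_1(p)\le2p$ and $|\varrho_w|/r_{q_w}(1)\ge|p_w-q_w|/(1-q_w)$. Thus $d(P,Q)\le D_Q(P)\le98\sum_wp_w\varrho_w^2$, and (b) follows from~\eqref{eq:hel}.

\paragraph{Case II: $\Delta_Q\le1/4$.} Let $*$ be the most likely token of $Q$. For $v\ne*$ with $q_v>0$, set $c_v=4q_v(1+q_v)/(1-q_v)^2\le3$ and
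\[
\phi_v=r_{q_v}^2(1+c_vu_{q_v})=1+u_{q_v}(2r_{q_v}-2+c_vr_{q_v}^2).
\]
The constant $c_v$ is chosen so that $\phi_v(0)=\phi_v(1)=1$. Take $D_Q(P)=D=D'+D''$, where
\[
D'=\sum_{v\ne*:\ q_v>0}\frac{q_v}{\Delta_Q}\phi_v(p_v),\qquad D''=\sum_w\frac{1-p_w}{1+p_w}\,u_{\Delta_Q}(p_w)\,\varrho_w^2 .
\]
Both have the required form, because $(1-p)/(1+p)=-r_1(p)$. At a one-hot $P$ we have $D'=1$ and $D''=0$, which proves (a). Also $0\le D\le4\sum_w(p_w+q_w)\varrho_w^2/\Delta_Q$. By~\eqref{eq:hel}, this proves the upper bound in (b).

Split the alphabet into
\[
\cA=\{w\ne*:p_w\le2q_w\},\qquad\cB=\{w\notin\cA:p_w\le1/2\},
\]
and at most one further token $o$, which has $p_o>1/2$. If $w\notin\cA$ and $w\ne*$, then $\varrho_w\ge1/3$. If $*\in\cB$, then $|\varrho_*|\ge1/5$. Therefore
\begin{equation}\label{eq:AB}
\sum_{w\in\cB}u_{\Delta_Q}(p_w)\le75D,\qquad\sum_{w\notin\cA\cup\{*\}}q_w\le9\Delta_QD,\qquad\sum_{w\in\cA}q_w\varrho_w^2\le\Delta_QD .
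\end{equation}
By~\eqref{eq:sharp}, $|\ell_Q|\le1+62/\Delta_Q$ and $\E_P|\ell_Q|\le36+27\sum_wu_{\Delta_Q}(p_w)$. In the last sum, $\cA$ contributes at most $2$, $o$ at most $1$, and $\cB$ at most $75D$. Multiplying the two bounds proves (c).

It remains to show $d(P,Q)\lesssim D$. As $d\le1$, we may assume $D\le1/150$. Then~\eqref{eq:AB} gives $p_w\le\Delta_Q$ on $\cB$, and hence $\sum_{\cB}p_w\le150\Delta_QD$. This bounds the contribution of $\cB$ to $d(P,Q)$. On $\cA$ we have $|p_w-q_w|\le3q_w|\varrho_w|$ and $q_w\le1/4$. So $\cA$ contributes at most $2\sum_\cA q_w\varrho_w^2\le2\Delta_QD$. Moreover, $\sum_\cA|p_w-q_w|\le3\Delta_Q\sqrt D$ by Cauchy--Schwarz. If $o$ exists, then
\[
q_*-p_o=(1-p_o)-\Delta_Q=\sum_{w\in\cA}(p_w-q_w)+\sum_{w\in\cB}p_w-\sum_{w\notin\cA\cup\{*\}}q_w .
\]
Thus $|p_o-q_*|/\Delta_Q\le3\sqrt D+159D\lesssim\sqrt D$, and $o$ also contributes $O(D)$.\qed

\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:learn}
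Write $\ell_{t,\theta}=\ell_{P_t^\theta}(w_t,X_t)$. Since $\eta\le c\Delta$, Lemma~\ref{lem:loss}(c) gives $|\eta\ell_{t,\theta}|\le1$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get
\begin{align*}
-H-\eta\sum_t\ell_{t,\theta^*}&\le\log\Big(\frac1{|\Theta|}\sum_\theta e^{-\eta\sum_t\ell_{t,\theta}}\Big)=\sum_t\log\sum_\theta\pi_t(\theta)e^{-\eta\ell_{t,\theta}}\\
&\le\sum_t\sum_\theta\pi_t(\theta)(-\eta\ell_{t,\theta}+\eta^2\ell_{t,\theta}^2).
\end{align*}
By Lemma~\ref{lem:loss},
\[
\E[\ell_{t,\theta}-\ell_{t,\theta^*}\mid\cF_{t-1}]=\xi_tD_{P_t^\theta}(P_t),\qquad\E[\ell_{t,\theta}^2\mid\cF_{t-1}]\le\frac C\Delta\big(2+\xi_tD_{P_t^\theta}(P_t)\big).
\]
Let $M$ be the expectation in the lemma, which is finite. Taking expectations above yields $M\le H/\eta+C\eta(2N+M)/\Delta$. If $Cc\le1/2$, then $M\le2H/\eta+4C\eta N/\Delta\lesssim\sqrt{NH/\Delta}$.\qed

\subsection{Proof of Proposition~\ref{prop:debias}}\label{app:debias}
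Each estimator below has the form $\heps=1-N^{-1}\sum_tZ_t$, where $\E[Z_t\mid\cF_{t-1}]=1$ whenever $\xi_t=0$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:bv}
N\,\E\Big|\heps-\frac1N\sum_t\xi_t\Big|\le\E\sum_t\xi_t\big|\E[Z_t\mid\cF_{t-1}]\big|+\Big(\sum_t\E Z_t^2\Big)^{1/2}.
\end{equation}
We use the filters $\mathcal L_F$ of Lemma~\ref{lem:laguerre} and the functions $f_\lambda$ of Lemma~\ref{lem:slit}.

The choice $Z_t=\mathcal L_{f_\lambda}(X_t)$ with $e^\lambda=\sqrt N$ has error at most $2e^{-2\lambda\kappa}(1+e^\lambda/\sqrt N)=4N^{-\kappa}$. This proves the last assertion, and also the first one when $M>N$. Assume from now on that $M\le N$, and put $A=M/\sqrt N$.

If $A\le e^{2\pi/\sqrt\Delta}$, take $Z_t=\int\ell_Q(w_t,X_t)\dif\Pi_t(Q)$. By Lemma~\ref{lem:loss}, Jensen's inequality and~\eqref{eq:bv}, the error is $O(A/\sqrt N+1/\sqrt{N\Delta})$. This suffices, because~\eqref{eq:kappa} gives $A^{2\kappa}\le e^8$.

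Otherwise put $\lambda=\log A-2\pi/\sqrt\Delta>0$. The entire function $\psi(y)=\cos^2(\pi\sqrt y/2)$ satisfies
\[
\psi(0)=1,\qquad|\psi(y)|\le e^{\pi\sqrt{|y|}}\quad(y\in\mathbb C),\qquad0\le\psi(y)\le\frac{\pi^2}4\{1\wedge(y-1)^2\}\quad(y\ge0).
\]
For $Q\in\cP_\Delta$ define
\[
F_{Q,w}(z)=f_\lambda(z)\,\psi\Big(\frac z{1-q_w}\Big)\psi\Big(\frac z{\Delta_Q}\Big),\qquad Z_t=\int\mathcal L_{F_{Q,w_t}}(X_t)\dif\Pi_t(Q).
\]
Since $F_{Q,w}(0)=1$, human tokens have conditional mean $1$. On $\bbD$ we have
\[
|F_{Q,w}|\le2e^{\lambda(1-2\kappa)+2\pi/\sqrt\Delta}=2Ae^{-2\lambda\kappa},
\]
so $\E Z_t^2\le4A^2e^{-4\lambda\kappa}$. For $P\in\cP_\Delta$, each point $1-p_w$ with $p_w>0$ lies in $[\Delta,1)$. Hence, by Lemma~\ref{lem:loss}(b),
\[
\big|\E_P\mathcal L_{F_{Q,w}}(X)\big|=\Big|\sum_{w:\,p_w>0}p_wF_{Q,w}(1-p_w)\Big|\lesssim e^{-2\lambda\kappa}d(P,Q)\lesssim e^{-2\lambda\kappa}D_Q(P).
\]
Now~\eqref{eq:bv} bounds the error by $Ce^{-2\lambda\kappa}A/\sqrt N\le Ce^8A^{1-2\kappa}/\sqrt N$.\qed

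\subsection{Proof of Theorem~\ref{thm:mixupper}(ii)}\label{app:gapfree}
Write $b_t=\Delta_{Q_t}$, $D_t=D_{Q_t}(P_t)$ and $W_t=b_t\{1-\ell_{Q_t}(w_t,X_t)-\eps\}$, with $D_t=W_t=0$ if $b_t=0$. Condition on $(U_s,w_s)_{s<t}$, which determines $b_t$, $D_t$ and the event $\{t\le t^*\}$. By Lemma~\ref{lem:loss}, $W_t$ has conditional mean $-\eps b_tD_t$ and conditional second moment $O(b_t+b_tD_t)$. By Lemma~\ref{lem:loss}(b) and~\eqref{eq:bayes}, $\E\sum_tb_tD_t\lesssim H$. Also $\sum_{t\le t^*}b_t\le V/4+1$. Therefore
\[
\E\Big|\sum_{t\le t^*}W_t\Big|\lesssim H+\sqrt{V+H}\lesssim H+\sqrt V .
\]
This gives the stated bound on the event that the denominator of~\eqref{eq:gapfree} is at least $V/4$.

Summing $p\le2q+2(\sqrt p-\sqrt q)^2$ over all tokens except a most likely token of $Q_t$ gives $\Delta_{P_t}\le2b_t+2\Hel^2(P_t,Q_t)$. So on the complementary event, $\sum_t\Hel^2(P_t,Q_t)\ge V/4$. By~\eqref{eq:bayes} this has probability at most $4H/V$, and the error never exceeds $1$.\qed

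\section{Remaining Proofs of Lower Bounds}
\subsection{Proof of Proposition~\ref{prop:imitate}}\label{app:imitate}
Put $\omega(P)=\max\{1,(1-p_0)/(K\Delta)\}$. We first prove the dual statement.

\begin{Lemma}\label{lem:dual}
Let $A\ge e^2$, and let $K,a$ be as in Proposition~\ref{prop:imitate}, with $C$ sufficiently large. If $\|h\|\le A$ and $|\langle h,s_P\rangle|\le\omega(P)$ for all $P\in\cP_\Delta$, then $|\langle h,s_{e_0}\rangle|\le aA^{2\kappa}/4$.
\end{Lemma}

\begin{proof}[Proof for text and pivots]
Put $g_w(p)=\int_0^\infty h(w,x)e^{-x/p}\dif x$ and $g_w(0)=0$, so that $\langle h,s_P\rangle=\sum_{w=0}^2g_w(p_w)$. By Lemma~\ref{lem:laguerre}, $G(z)=g_0(1-z)$ extends to $\bbD$ as $1-z$ times a function of $\mathcal H^2$-norm at most $A$. Thus $\|G\|_{\mathcal H^2}\le2A$. Also $|G(\Delta)|\le A$ by Cauchy--Schwarz, and $G(0)=\langle h,s_{e_0}\rangle$.

If $x,y\ge\Delta$ and $x+y<1$, then the vectors $(1-x-y,x,y)$, $(1-x,x,0)$ and $(1-y,0,y)$ lie in $\cP_\Delta$. Subtracting the last two inner products from the first cancels $g_1$ and $g_2$. Since $\omega(P)\le(1-p_0)/\Delta$ on $\cP_\Delta$, we obtain
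\begin{equation}\label{eq:cauchy}
|G(x+y)-G(x)-G(y)|\le2(x+y)/\Delta .
\end{equation}
The function $\widetilde G(z)=G(z)-zG(\Delta)/\Delta$ also satisfies~\eqref{eq:cauchy}, and $\widetilde G(\Delta)=0$. Let $b=\sup_{[\Delta,2\Delta)}|\widetilde G|<\infty$. Applying~\eqref{eq:cauchy} repeatedly with $y=\Delta$ gives $|\widetilde G(z)|\le b+2(z/\Delta)^2$ on $[\Delta,1)$. For $z\in[\Delta,2\Delta)$ we have $2z<1$, so
\[
2|\widetilde G(z)|\le|\widetilde G(2z)|+8\le b+40 .
\]
Hence $b\le40$, and $|\widetilde G(z)|\le42(z/\Delta)^2$ on $[\Delta,1)$.

We remove this growth by setting
\[
F(z)=\frac{\widetilde G(z)}{42}\left(\frac{\sin\sqrt{z/\Delta}}{\sqrt{z/\Delta}}\right)^4 .
\]
The second factor is entire, equals $1$ at $0$, and is bounded by $e^{4/\sqrt\Delta}$ on $\bbD$. So $|F|\le1$ on $[\Delta,1)$ and $\|F\|_{\mathcal H^2}\le Ae^{4/\sqrt\Delta}/\Delta$. Lemma~\ref{lem:slit}(b) and~\eqref{eq:kappa} give $|G(0)|=42|F(0)|\lesssim A^{2\kappa}$.
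\end{proof}

\begin{proof}[Proof for the full observation]
We spread the probability outside token $0$ over a random set of light tokens. Put $T=\log A\ge2$, $k=K-1$, $\beta=\Delta/(1-\Delta)$, and
\[
\Delta'=\Big(1+\frac1T\Big)\max\{\Delta,T^{-2}\},\qquad\gamma=8T,\qquad\rho=\frac\gamma{1+\gamma},\qquad\vartheta(z)=\frac{(1-\rho)z}{1-\rho z}.
\]
Then $\Delta'\le3/8$ and $\kappa_{\Delta'}\le\kappa+(2/\pi)(\sqrt{\Delta'}-\sqrt\Delta)\le\kappa+1/T$. The map $\vartheta$ is an increasing bijection of $[0,1]$. Let $\vartheta_0=\vartheta(\Delta')\ge1/(9T^3)$, and define $\alpha$ by
\[
k\alpha\vartheta_0=\beta\Big(1+\frac1{4T}\Big).
\]
We have
\[
\gamma\vartheta_0\ge\frac{\Delta'}{1-\Delta'}\cdot\frac\gamma{\gamma+2}\ge\beta\,\frac{1+1/T}{1+1/(4T)}\ge\beta\Big(1+\frac1{4T}\Big).
\]
So $k\alpha\le\gamma$, and in particular $\alpha\le1$. Also $k\alpha\le14T^3\Delta\le K\Delta$.

For $S\subseteq\{1,\dots,k\}$, let $P_S$ be proportional to $e_0+\alpha\sum_{v\in S}e_v$. (The choice $\alpha=\beta$ would give the family used in~\cite{CW26}.) Then $\omega(P_S)=1$, and $P_S\in\cP_\Delta$ whenever $\alpha|S|\ge\beta$. Let $\overline s_\vartheta$ be the mean of $s_{P_S}$ when each token belongs to $S$ independently with probability $\vartheta$. This is a polynomial in $\vartheta$. Hence $G(z)=\langle h,\overline s_{\vartheta(z)}\rangle$, with the pairing extended bilinearly, is holomorphic on $\bbD$. Moreover $G(0)=\langle h,s_{e_0}\rangle$.

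\emph{Bound on the slit.} For $\vartheta\ge\vartheta_0$, Chernoff's inequality and $k\vartheta_0\ge50T^3$ give
\[
\Prob(\alpha|S|<\beta)\le\exp\Big\{-\frac{k\vartheta_0}{2(4T+1)^2}\Big\}\le e^{-T}=\frac1A .
\]
For every $S$ we have $|\langle h,s_{P_S}\rangle|\le A$ by~\eqref{eq:near}. Therefore $|G|\le2$ on $[\Delta',1)$.

\emph{Bound on the disk.} Put $E_v=-\log U_v$. Let $B$ be the number of $v\ge1$ with $E_v<\alpha E_0$, and order these tokens by increasing $E_v$. The rule~\eqref{eq:gumbel} selects the first of them that lies in $S$, or token $0$ if none does. So $\overline s_\vartheta(U,\cdot)$ equals $\vartheta(1-\vartheta)^j$, $j=0,\dots,B-1$, on these tokens. It equals $(1-\vartheta)^B$ on token $0$, and vanishes elsewhere.

Regard $E_0$ and the $E_v/\alpha$ as exponential clocks with rates $1$ and $\alpha$. By memorylessness and $k\alpha\le\gamma$, we have $\Prob(B\ge j)\le\rho^j$. For $z\in\bbD$ we have $|\vartheta(z)|\le1$ and $|1-\vartheta(z)|=|1-z|/|1-\rho z|\le2/(1+\rho)$. It follows that
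\[
\|\overline s_{\vartheta(z)}\|^2\le\sum_{j\ge0}\Prob(B\ge j)\,|1-\vartheta(z)|^{2j}\le\sum_{j\ge0}\Big(\frac{4\rho}{(1+\rho)^2}\Big)^j=(1+2\gamma)^2 .
\]
Thus $|G|\le17TA$ on $\bbD$. Lemma~\ref{lem:slit}(b), applied to $G/2$ and $\Delta'$, gives $|G(0)|\lesssim(TA)^{2\kappa_{\Delta'}}\lesssim TA^{2\kappa}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imitate}]
Consider the open convex subset of real $L^2(\nu)$ given by
\[
\mathcal C=\Big\{s_\Sigma+g:\ \Sigma\text{ finitely supported on }\cP_\Delta,\ \int\omega\dif|\Sigma|\le1,\ \|g\|<1/A\Big\}.
\]
Put $m_0=2A^{-2\kappa}/a$. If $m_0s_{e_0}\notin\mathcal C$, the separation theorem gives $h\ne0$ with
\[
m_0\langle h,s_{e_0}\rangle\ge\sup_{P\in\cP_\Delta}\frac{|\langle h,s_P\rangle|}{\omega(P)}+\frac{\|h\|}A .
\]
Scale $h$ so that the right side equals $1$. Lemma~\ref{lem:dual} then bounds the left side by $1/2$, a contradiction.

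So some $\Sigma$ has $\int\omega\dif|\Sigma|\le1$ and $\|s_\Sigma-m_0s_{e_0}\|<1/A$. The first two assertions follow from the definition of $\omega$. Integrating against $\nu$, which has mass $K$, gives $|m-m_0|\le\sqrt K/A$. This implies the fourth assertion. Since $2\kappa\le0.6$, we have $\sqrt K/A\le m_0/2$ for $A\ge A_0$, which gives the third.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixlower}}\label{app:mixlower}
For $P_t\equiv(1/2,1/2)$, the $\chi^2$-divergence of one full observation at $\eps=\tau$ from one at $\eps=0$ is $\tau^2$. Hence the risk is $\gtrsim N^{-1/2}$.

\emph{Part (i).} We may now assume that $A=(H\wedge N)/\sqrt N$ exceeds $A_0$. Take $\Sigma$ from Proposition~\ref{prop:imitate}, and let $\overline\Sigma$ be its average over the $K$ cyclic shifts of the alphabet. The shifts act isometrically on $L^2(\nu)$, so $\|s_{\overline\Sigma}-m/K\|\le2\sqrt K/A$. Let $P^\circ$ be the uniform NTP distribution, and put
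\[
\mu=\frac{c(H\wedge N)}{KN}\le\frac18,\qquad\Gamma_0=\tfrac14\delta_{P^\circ}+\mu|\overline\Sigma|,\qquad\Gamma_1=\Gamma_0+\mu\overline\Sigma .
\]
Let $\eps_i\in[1/4,1/2]$ be the mass of $\Gamma_i$, and let $\Lambda_i=\Gamma_i/\eps_i$. One observation has density $q_{i,P}=(1-\eps_i)p_w+\eps_is_P$. The priors are shift invariant, so
\[
q_i=\frac{1-\eps_i}K+s_{\Gamma_i}\ge\frac1{2K},\qquad q_1-q_0=\mu\Big(s_{\overline\Sigma}-\frac mK\Big).
\]
Thus $N\chi^2(q_1\|q_0)\le8K^2N\mu^2/A^2=8c^2$. The densities $q_{i,P}$ take values in $[0,1]$, so $\|q_{i,P}-q_{i,P^\circ}\|^2\le2$. As $\Lambda_i(P\ne P^\circ)\le8\mu$, we get $NI_i\le32KN\mu\le32cH$. For small $c$, Lemma~\ref{lem:cover} and the two-point argument give a model with risk
\[
\gtrsim\eps_1-\eps_0=\mu m\ge\frac{cA^{1-2\kappa}}{Ka\sqrt N}.
\]
Since $A\le H$, this proves (i) in both regimes.

\emph{Part (ii).} Take $K=2$ and $n=\lfloor4V\rfloor\in[3V,N]$. Set $P_t=e_0$ for $t>n$, so that these positions carry no information. The opening observation gives the bound $n^{-1/2}$.

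For the other term, repeat the construction of (i) on the first $n$ positions, with $\Sigma=\delta_{e_0}$ and $m=1$. Then $q_0=q_1$, the bound on $I_i$ is unchanged, and $\eps_1-\eps_0=\mu=c(H\wedge n)/(2n)$. Call a sequence bad if more than $n/3$ of these positions differ from $P^\circ$. By Markov's inequality, each sequence is bad with probability at most $24\mu$. Replace every bad sequence by the one that equals $P^\circ$ on all $n$ positions. This increases $\E\,\TV(\overline q_0,\overline q_1)$ by at most $48\mu\le1/4$. Now every sequence has $\sum_t\Delta_{P_t}\ge n/3\ge V$, and the risk is $\gtrsim\mu\asymp1\wedge(H/V)$.\qed

\subsection{Proofs of Claims~\ref{clm:notext} and~\ref{clm:search}}\label{app:claims}
By the parametric bound in Section~\ref{sec:lowerco}, we may assume that $N$ is large. We use the construction of that section for text and pivots. Inequalities~\eqref{eq:chi} and~\eqref{eq:conc} do not involve $H$, and they hold with $J$ replaced by any number between $J_0$ and the number of positions.

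\begin{proof}[Proof of Claim~\ref{clm:notext}]
The upper bound is in Proposition~\ref{prop:debias}. For the lower bound, carry out the construction with both $N$ and $J$ replaced by $n=\lfloor N/2\rfloor$. Add one token to the alphabet for each atom $P$ of $\Sigma$. Let the model, which has a single prompt, predict $P$ after the token for $P$, and the uniform distribution in all other contexts.

At odd positions, co-writer $i$ types the token for a fresh draw from $\Lambda_i$. At even positions it acts as before. The odd pivots are independent uniform variables, and they are independent of the even observations. The latter are i.i.d.\ with density $q_i$. So the two laws of the pivots are within total variation $1/4$ by~\eqref{eq:chi}. The reduction to testing gives risk $\gtrsim(n/N)\mu m\gtrsim N^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:search}]
Carry out the construction with $J$ replaced by $N$. Draw the two lists at random as in Lemma~\ref{lem:cover}, and under hypothesis $i$ draw $\theta^*$ uniformly from list $i$. Consider a modified experiment in which the sequence at $\theta^*$ is redrawn independently after the document has been written.

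In the modified experiment the document has density $q_i^{\otimes N}$. The document, the lists and $\theta^*$ are independent, and the law of the lists does not depend on $i$. So the verifier queries $\theta^*$ with probability at most $e^H/(64n_0)\le1/16$. Unless it does so, its view is the same in both experiments. In the original experiment, its views under the two hypotheses are therefore within total variation $\sqrt{c_0}+1/8<1/4$. The reduction to testing bounds its average risk below by a constant times $\mu m\gtrsim N^{-\kappa}$.
\end{proof}

\section{Auxiliary Results}
The Laguerre polynomials $L_j$ form an orthonormal basis of $L^2(e^{-x}\dif x)$, and $\sum_jL_j(x)z^j=(1-z)^{-1}e^{-xz/(1-z)}$ for $|z|<1$; see~\cite[Chapter 5]{Sze75}. The next lemma extends~\cite[Lemma 1]{CW26} from polynomials to bounded holomorphic functions.

\begin{Lemma}\label{lem:laguerre}
Let $X$ be a standard exponential variable. The map $g\mapsto\widehat g(z)=\sum_j\E[g(X)L_j(X)]z^j$ is an isometry from $L^2(e^{-x}\dif x)$ onto $\mathcal H^2$, and $\widehat g(1-p)=\E g(pX)$ for $p\in(0,1]$. If $F=\sum_ja_jz^j$ is bounded on $\bbD$ and has real coefficients, then $\mathcal L_F=\sum_ja_jL_j$ satisfies
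\[
\E\mathcal L_F(pX)=F(1-p),\qquad\E\mathcal L_F(pX)^2\le\sup_\bbD|F|^2\qquad(0<p\le1).
\]
\end{Lemma}
\begin{proof}
The isometry is Parseval's identity. At $z=1-p$, the generating function is the density of $pX$ with respect to $e^{-x}\dif x$. This gives both formulas for the mean. The function $g(x)=\mathcal L_F(px)$ lies in $L^2(e^{-x}\dif x)$, because that density is at most $1/p$. By the formula for the mean, $\widehat g(z)=F(1-p+pz)$ for $z\in[0,1)$, and hence on $\bbD$. Therefore $\E g(X)^2=\|\widehat g\|_{\mathcal H^2}^2\le\sup_\bbD|F|^2$.
\end{proof}

Part (a) of the last lemma is the construction in~\cite[Appendix A.2]{CW26}. Part (b) strengthens~\cite[Claim 1]{CW26} by replacing the supremum norm with the $\mathcal H^2$ norm.

\begin{Lemma}\label{lem:slit}
Let $\Delta\in(0,1)$ and $\kappa=\kappa_\Delta$.
\begin{enumerate}[label=(\alph*)]
\item For each $\lambda\ge0$ there is a holomorphic $f_\lambda$ on $\bbD$, with real coefficients and $f_\lambda(0)=1$, such that $|f_\lambda|\le2e^{-2\lambda\kappa}$ on $[\Delta,1)$ and $|f_\lambda|\le2e^{\lambda(1-2\kappa)}$ on $\bbD$.
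\item If $\|F\|_{\mathcal H^2}\le A$ and $|F|\le1$ on $[\Delta,1)$, then $|F(0)|\le\sqrt2A^{2\kappa}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The automorphism $\varphi(z)=(z-\Delta)/(1-\Delta z)$ of $\bbD$ maps $[\Delta,1)$ onto $[0,1)$. The function $\arctanh$ maps $\bbD$ conformally onto the strip $|\Im\zeta|<\pi/4$. Put $\zeta(z)=(4/\pi)\arctanh\sqrt{\varphi(z)}$, with the root taken in the closed upper half-plane. Then $\zeta(0)=2\kappa\,\mathrm i$. On $\bbD\setminus[\Delta,1)$, the function $\Im\zeta$ is harmonic with values in $(0,1)$. It tends to $0$ on $[\Delta,1)$, and to $1$ on the unit circle away from the point $1$.

(a) Take $f_\lambda=\cos(\lambda\zeta)/\cosh(2\lambda\kappa)$. The numerator is an even function of the square root, so it is holomorphic on $\bbD$ with real coefficients. Its modulus is at most $1$ on $[\Delta,1)$ and at most $\cosh\lambda$ on $\bbD$.

(b) Let $O$ be the outer function with boundary modulus $\max\{1,|F|/A\}$; see~\cite[Chapter 17]{Rud87}. Then $|O|\ge1$ on $\bbD$ and $|O(0)|\le\|O\|_{\mathcal H^2}\le\sqrt2$. The quotient $F/O$ lies in $\mathcal H^2$ and has boundary modulus at most $A$, so $|F/O|\le A$ on $\bbD$. Also $|F/O|\le1$ on $[\Delta,1)$.

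The function $\log|F/O|-(\log A)\Im\zeta$ is thus subharmonic and bounded above on the slit disk. Its upper limit is nonpositive at every boundary point except possibly $1$. By the extended maximum principle it is nonpositive at $0$, which proves (b).
\end{proof}

\end{document}
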